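# Equilibria with private predictions in multiagent ski rental

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an exact prediction of its own future is worth to an agent when every other agent privately holds one too. We work in the continuous-time version of the multiagent ski-rental game of Istrate, Bonchiş and Bogdan. Ratios are worst-case over the active times of all agents, and the hindsight optimum is allowed to free-ride. The best consistency that $n$ agents can attain simultaneously is the root $\rho_n$ of $\sum_{j=1}^n 1/(j\rho_n^{\,j})=1$. It is attained at a pure equilibrium, and randomization cannot improve it. As $n$ grows, $\rho_n$ converges exponentially fast to $e/(e-1)$, the ratio that randomizing agents obtain *with no predictions at all*.

For deterministic algorithms we also determine the exact consistency–robustness frontier when robustness covers an agent's own prediction errors. When it covers everybody's errors, consistency $e/(e-1)+\varepsilon$, for $0<\varepsilon\le 1/4$, has optimal robustness $\Theta(\min\{n,\log(1/\varepsilon)\})$.

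## 1 Introduction

Several laboratories rent the same software. A site license would serve all of them, no matter who paid for it. Each laboratory has a good forecast of how long its own project will run, but knows nothing about the other projects. A laboratory working alone would simply follow its forecast. In a group the decision is harder. Paying at once is a mistake if somebody else was about to pay, and waiting is a mistake if nobody else needs the software.

Istrate, Bonchiş and Bogdan [1, 2] model such situations by a *multiagent ski-rental problem*, and define *equilibria with predictions* for it. Their agents have a self-predictor and a predictor for the pledges of the others. With an exact self-predictor the optimal competitive ratio is $1$ if the second predictor is exact too. It is $B+1$, where $B$ is the license price, if the pledges of the others are arbitrary [2].

The equilibria of [1] take the second predictor to be exact. Once pledges depend on predictions, however, an exact predictor of pledges has to see the other agents' forecasts. Equilibrium reasoning by itself provides less: an agent knows the *algorithms* of the others, but not their *inputs*. This is the case we study.

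**Contributions.** We ask two questions.

> (1). How much can agents gain from **exact, but private, self-predictions**?
>
> (2). What remains of the single-agent tradeoff between consistency and robustness?

We use continuous time, and let the adversary choose the active times of all agents. Write $\rho=e/(e-1)\approx1.582$, and let $\rho_n$ be as in the abstract. The answer to question (1) is the following.

> - The best ratio that all $n$ agents can attain together is $\rho_n$, with or without randomization. A symmetric pure equilibrium attains it (Theorem 3).
> - We have $\rho-\rho_n\sim\rho^{1-n}/n$, while independent coins give everybody ratio $\rho$ without predictions (Theorem 2). By this measure, **in a large group perfect self-knowledge is worth as much as a coin, and having both is worth no more.**
> - In a group of any size, only $O(\log(1/\varepsilon))$ agents can beat $\rho$ by $\varepsilon$ (Corollary 4).
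> - In the original model, with integer days and pledges, the optimum is $\rho_n+O(n^2/B)$ when $B\ge4n^2$ (Theorem 5).

We answer question (2) for deterministic algorithms, with the same guarantees required of all agents.

> - If an agent has to be robust only to errors in its own prediction, we find the exact Pareto frontier for every $n\ge 2$. Each of its points is attained by a strict equilibrium. As $n\to\infty$ it becomes the single-agent curve, cut off at robustness $e$ (Theorem 6).
> - If an agent has to be robust to errors in all predictions, the single-agent curve is still attained for consistency between $1.64$ and $2$. For consistency $\rho+\varepsilon$, with $0<\varepsilon\le1/4$, the optimal robustness is $\Theta(\min\{n,\log(1/\varepsilon)\})$ (Theorem 7).

**Broader impact.** Algorithms with predictions are usually evaluated one user at a time. Our results give a case in which the measured benefit does not survive general adoption, even though every prediction is correct. The cause is free-riding, and communication does not remove it as long as an agent can pass for absent (Observation 1).

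**Outline.** Sections 2 and 3 give background and the model, and Section 4 treats the predictionless baseline. Section 5 defines equilibria and discusses related work. Sections 6 and 7 answer the two questions. The main text sketches the arguments, and **complete proofs are in the Appendix.**

## 2 Preliminaries

In classical ski rental, renting costs $1$ per unit of time, buying costs $1$, and the resource is needed for an unknown time $T$. The optimal cost is $\min(T,1)$. All competitive ratios in this paper are taken without additive constants.

**Proposition 1** ([4, 5]). *The optimal deterministic competitive ratio is $2$, attained by buying at time $1$. The optimal randomized ratio is $\rho$, attained by buying at a time with density $e^t/(e-1)$ on $[0,1]$.*

An algorithm that receives a prediction of $T$ is judged by two ratios [6, 7]. Its *consistency* $\mu$ is its ratio on exact predictions, and its *robustness* $\lambda$ is its ratio on arbitrary ones. For one deterministic agent the optimal tradeoff is $\mu=\lambda/(\lambda-1)$, $\lambda\ge2$. The algorithm is from [7], and matching lower bounds appear in [8, 9, 10].

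Throughout we write
$$\Phi_k(x)=\sum_{j=1}^k\frac1{j\,x^j},\qquad \Phi_0=0,\qquad \Phi_\infty(x)=\ln\frac{x}{x-1}\quad(x>1).$$
For $k\ge1$ the function $\Phi_k$ is strictly decreasing on $(0,\infty)$. We define $\rho_n>0$ by $\Phi_n(\rho_n)=1$. Note that $\Phi_\infty(\rho)=1$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\rho_n$ | 1 | 1.366 | 1.487 | 1.536 | 1.558 | 1.569 | 1.575 | 1.581 | 1.582 |

## 3 Multiagent Ski Rental with Private Predictions

We use the game of [1, 2], with time and money divided by $B$ and made continuous.

**Definition 1.** Agent $i\in[n]$ is *active* during $[0,T_i)$, where $T_i\in[0,\infty]$. It is *absent* if $T_i=0$. A *schedule* is a function $f_i:[0,\infty)\to[0,1]$ that is nonzero at finitely many points of every bounded interval. The value $f_i(t)$ is the agent's pledge at time $t$, if it is still active.

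The license is bought at the first time $\tau$ at which the pledges of the active agents total at least $1$ (with $\tau=\infty$ if there is none). Those pledges are paid in full, and earlier pledges are void. Until then every active agent rents, and afterwards nobody does. Thus
$$\mathrm{cost}_i=\tau+f_i(\tau)\ \text{ if }\tau<T_i,\qquad \mathrm{cost}_i=T_i\ \text{ otherwise.}$$

An *algorithm with private predictions* maps a prediction $\widehat T_i\in[0,\infty]$ to a schedule. It sees neither the predictions nor the departures of the others. A *profile* consists of one algorithm per agent.

As in [1], the benchmark $\mathrm{OPT}_i$ is the least cost that agent $i$ could have obtained against the pledges of the others. Their pledges leave it the *price*
$$p_i(t)=\max\Big(0,\;1-\sum_{j\ne i,\ t<T_j}f_j(t)\Big).$$
We call $t+p_i(t)$ the *total price* at time $t$, and denote its minimum by $M_i$. Then
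$$\mathrm{OPT}_i=\min(T_i,M_i),\qquad M_i\le1. \tag{1}$$
Indeed, every schedule costs either $T_i$ or at least some total price. Conversely, never pledging costs at most $T_i$, and pledging $p_i(t)$ at a minimizing time $t$ costs at most $M_i$.

For randomized algorithms we compare $\mathbb E[\mathrm{cost}_i]$ with $\mathbb E[\mathrm{OPT}_i]$. Active times and predictions are fixed before the coins are tossed. Our lower bounds allow the agents to share coins.

## 4 The Predictionless Case

A profile is a *competitive ratio equilibrium* [3, 1] if no agent can lower its competitive ratio by changing its algorithm.

**Theorem 2.** *Without predictions, the best ratio that all agents can attain together is $2$ for deterministic algorithms and $\rho$ for randomized ones. In each class it is attained at a competitive ratio equilibrium, in which every agent independently runs the algorithm of Proposition 1 and pledges the full price.*

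**Highlights of Proof Ideas:** If the others only ever pledge the full price, their purchase acts on an agent like the end of its active time. So each agent faces classical ski rental. □

## 5 Equilibria with Private Predictions: Perspective and Definition

With several predictors, one has to say whose prediction is allowed to be wrong.

**Definition 2.** In a given profile, agent $i$ is

- *$\mu$-consistent* if $\mathrm{cost}_i\le\mu\,\mathrm{OPT}_i$ whenever $\widehat T_j=T_j$ for all $j$;
- *$\lambda$-self-robust* if $\mathrm{cost}_i\le\lambda\,\mathrm{OPT}_i$ whenever $\widehat T_j=T_j$ for all $j\ne i$;
- *$\lambda$-fully robust* if $\mathrm{cost}_i\le\lambda\,\mathrm{OPT}_i$ for all active times and predictions.

The value $\lambda=\infty$ imposes no condition. For it we read $1/(\lambda-1)$ as $0$ and $\lambda/(\lambda-1)$ as $1$.

**Definition 3** (after [1]). Fix one of the two notions of robustness. A deterministic profile is an *equilibrium with predictions with parameters $(\lambda,\mu)$* if every agent is $\lambda$-robust and $\mu$-consistent. It is *strict* if no agent can switch to another deterministic algorithm that improves one of its two ratios without worsening the other.

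The definition in [1] quantifies over all predictions, so it corresponds to full robustness. That paper asks which parameters are attainable when pledges are predicted exactly. Theorems 6 and 7 concern the counterpart of this question for private predictions.

It is well known that private information obstructs the voluntary funding of a public good. Bliss and Nalebuff [12] show how it turns provision into a waiting game. Mailath and Postlewaite [13] show that provision can collapse in large populations. Guo et al. [14] use delayed access to induce agents to pay for a public project. Our algorithm also deters free-riding by delay, and we do not claim that idea as new. What we add is a tight analysis of each agent's competitive ratio, with no prior on the inputs.

Wang et al. [11] study a different multiagent ski-rental problem, with visible departures and a group pass whose cost is split equally among its buyers. They also survey results in which a large deterministic group approaches $e/(e-1)$ by staggering individual purchases. Those results concern the *total* cost of the group, while ours concern each agent separately.

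## 6 The Value of Exact Self-Predictions

Our upper bounds with predictions use the following algorithm. It reads only one bit of the prediction.

> **Algorithm 1 (Ladder).**
> **Parameters:** times $1>\tau_1>\tau_2>\dots>\tau_K\ge0$, called *rungs*. We set $\tau_0=1$.
>
> - If $\widehat T>1$ (the agent is *long*), pledge $1/k$ at time $\tau_k$, for $k=K,\dots,1$.
> - If $\widehat T\le1$ (the agent is *short*), pledge $1$ at time $1$.

Rung $k$ succeeds when at least $k$ long agents are active. An agent that withholds its share therefore postpones the purchase to the next rung.

**Theorem 3.**

*(a). In every profile, deterministic or randomized, the consistencies of any $m$ agents have geometric mean at least $\rho_m$. In particular, some agent has consistency at least $\rho_n$.*

*(b). Let $n\ge2$, and let all agents use Algorithm 1 with $K=n$ and*
$$\tau_k=\sum_{d=1}^{n-k}\frac{1}{(k+d)\,\rho_n^{\,d}}. \tag{2}$$
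*Then every agent has consistency exactly $\rho_n$. No agent can lower its consistency by switching to another deterministic algorithm.*

*(c). The sequence $\rho_n$ increases to $\rho$, and $\rho-\rho_n\sim\rho^{1-n}/n$.*

**Highlights of Proof Ideas:** Suppose that $k$ agents stay forever, the rest are absent, and the license is bought at time $t_k$. An average agent among the $k$ pays at least $t_k+1/k$. By keeping silent it would have paid $t_{k-1}$. Consistency $\mu$ thus requires $t_k+1/k\le\mu t_{k-1}$, where $t_0=1$. Each additional agent pushes the bound on the purchase time further, and $t_n\ge0$ gives $\Phi_n(\mu)\le1$.

The ladder (2) makes all these inequalities tight. One has to check that its partial pledges create no cheaper way of buying. Finally, any deviation that is $\rho_n$-consistent is forced, one rung after another, to contribute at rungs $2,\dots,n$. □

**Example 1.** For $n=2$, a long agent pledges $1/2$ at time $0$ and the full price at time $\tau_1=(\sqrt3-1)/2$. If it is the only long agent, it pays $1+\tau_1$ instead of $1$. If both are long, it pays $1/2$ instead of $\tau_1$. Both ratios equal $(1+\sqrt3)/2$.

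Theorems 2 and 3 give the following optimal ratios.

| | no predictions | exact private predictions | the same, as $n\to\infty$ |
|---|---|---|---|
| deterministic | $2$ | $\rho_n$ | $e/(e-1)$ |
| randomized | $e/(e-1)$ | $\rho_n$ | $e/(e-1)$ |

**Corollary 4.** *For $0<\varepsilon\le\rho-1$ let $N(\varepsilon)=\max\{m:\rho_m\le\rho-\varepsilon\}$. In every profile at most $N(\varepsilon)$ agents are $(\rho-\varepsilon)$-consistent, and this number is attained whenever $n\ge N(\varepsilon)$. As $\varepsilon\to0$, $N(\varepsilon)\sim\log_\rho(1/\varepsilon)$.*

For instance, however large the group, at most six of its members can beat $\rho$ by $0.01$.

**Observation 1.** The proof of Theorem 3(a) uses only three features of the game:

- The license is paid for by the agents who are present, and it serves everybody.
- An agent can buy it alone at time $0$.
- An agent can behave exactly as if it were absent.

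The bound therefore holds in every protocol with these features, when consistency is measured against the best unilateral deviation. Such a protocol may include messages or a mediator.

**Observation 2.** The two occurrences of $e/(e-1)$ are related. Let $G(t)=(e-e^t)/(e-1)$ be the probability that the randomized algorithm of Proposition 1 has not bought by time $t\le1$. Since $G'=G-\rho$, the earliest of $k$ independent copies buys at expected time
$$\int_0^1G(t)^k\,dt=\int_0^1\frac{u^k}{\rho-u}\,du=\sum_{d\ge1}\frac1{(k+d)\rho^d}.$$
This is the limit of (2) as $n\to\infty$. So the limiting ladder replaces the random purchase time and the random payments of Theorem 2 by their expectations.

### 6.1 Integer Days and Pledges

Infinite active times, absent agents and continuous time are only conveniences.

**Theorem 5.** *Consider the game of [1], with integer license price $B$, integer pledges and active times in $\{1,2,\dots\}$, played with private predictions. If $n\ge2$ and $B\ge4n^2$, the best consistency that all agents can attain together differs from $\rho_n$ by $O(n^2/B)$. This holds for both deterministic and randomized algorithms.*

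## 7 Trading Consistency for Robustness

The ladder (2) pledges at time $0$, so its robustness is infinite. We now determine what finite robustness costs. All algorithms in this section are deterministic.

### 7.1 Errors in an Agent's Own Prediction

For $\lambda\in[2,\infty]$ let $\nu_n(\lambda)$ be the positive root of
$$\Phi_n(\nu)+\frac1{n(\lambda-1)\nu^n}=1,$$
and let
$$\mu_n(\lambda)=\max\Big(\frac{\lambda}{\lambda-1},\ \nu_n(\lambda)\Big).$$

**Theorem 6.** *Let $n\ge2$ and $\mu<\infty$, and let robustness mean self-robustness.*

*(a). An equilibrium with predictions with parameters $(\lambda,\mu)$ exists if and only if $\lambda\ge2$ and $\mu\ge\mu_n(\lambda)$.*

*(b). For every $\lambda\in[2,\infty]$ there is a symmetric strict equilibrium with parameters $(\lambda,\mu_n(\lambda))$.*

**Highlights of Proof Ideas:** An agent may leave right after paying, so robustness forces $t_k\ge 1/(k(\lambda-1))$. This gives one constraint for each number $k$ of agents present. Only $k=1$ and $k=n$ matter, because the others follow from these two. The matching ladder puts every rung as early as the constraints allow. □

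For two agents, the frontier follows the single-agent curve up to $\lambda=3$ and lies above it afterwards. For fixed $\lambda$ we have $\nu_n(\lambda)\to\rho$, and so
$$\mu_n(\lambda)\to\max\Big(\frac\lambda{\lambda-1},\frac e{e-1}\Big).$$
In the limit, accepting a self-robustness worse than $e$ brings no gain in consistency.

### 7.2 Errors in All Predictions

Wrong predictions of the others create a new risk. An agent may narrowly miss a cheap joint purchase, and then lose all its partners.

**Theorem 7.** *Let robustness mean full robustness.*

*(a). For every $n$ and every $\mu\in[1.64,2)$, the ladder with rungs $\mu-1$, $\mu-1.1$ and $\mu-1.11$ is a strict equilibrium with parameters $(\mu/(\mu-1),\mu)$. Moreover, an agent whose own prediction is exact has ratio at most $\mu$, whatever the predictions of the others.*

*(b). Let $0<\varepsilon\le1/4$ and $L=\min(n,\log_2(1/\varepsilon))$. There is an equilibrium with predictions with parameters $(8L,\rho+\varepsilon)$. Every equilibrium with predictions with parameters $(\lambda,\rho+\varepsilon)$ has $\lambda\ge L/32$.*

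**Highlights of Proof Ideas:** Part (a) is a direct check. For the upper bound in (b), we delay the rung $\tau_1$ of the limiting ladder by $\varepsilon$. This slack grows geometrically from rung to rung, and the ladder can be cut after $O(\log(1/\varepsilon))$ rungs.

Conversely, consistency $\rho+\varepsilon$ forces a group of $k=\Theta(L)$ agents to buy at a cost of $O(1/k)$ each. Remove just enough of them to make this purchase fail, and then remove all but one. The remaining agent pays at least $1$, although in hindsight $O(1/k)$ was enough. □

## 8 Limitations of our Study

Our information assumptions differ from those of [1]. Nothing here contradicts the $1$-consistency that is possible when the pledges of the others are predicted exactly. Our lower bounds also rely on uncertainty about how many agents need the resource, and on a benchmark that may free-ride.

The equilibrium claims in Theorems 3(b), 6 and 7(a) concern deterministic deviations only. We do not claim strictness in Theorem 7(b), nor that the rounded profile of Theorem 5 consists of exact best responses.

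## 9 Conclusions and Open Problems

An agent that knows its own future still does not know when somebody else will buy. Theorem 3 shows that, in a large group, this remaining problem is asymptotically as hard as randomized ski rental.

Several questions remain. The constants in Theorem 7(b) are not optimized, and we do not know how far the threshold $1.64$ in Theorem 7(a) can be lowered. Theorem 3(a) constrains unequal consistencies, but does not characterize them. For finite $n$, the randomized tradeoff between consistency $\rho_n$ and consistency $\rho$ is open. Finally, it would be interesting to know whether the derandomization of Observation 2 has analogues in other online problems with a shared purchase.

## 10 Appendix

For $S\subseteq[n]$, let $I_S$ be the input in which $T_i=\widehat T_i=\infty$ for $i\in S$, and $T_i=\widehat T_i=0$ for $i\notin S$.

### 10.1 Proof of Theorem 2

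If all other agents are absent, agent $i$ faces classical ski rental. By Proposition 1 its ratio is therefore at least $2$ (deterministic) or $\rho$ (randomized), whatever algorithms the others use. It remains to show that the two profiles attain these values.

In the deterministic profile $M_i=1$. The agent pays $T_i$ if $T_i\le1$, and $2$ otherwise.

In the randomized profile, fix the coins of the others. Let $\sigma\le\infty$ be the time at which they would buy without $i$, and let $h=\min(T_i,\sigma,1)$. Then $\mathrm{OPT}_i=h$, and
$$\mathbb E[\mathrm{cost}_i]=\int_0^h\frac{(t+1)e^t}{e-1}\,dt+h\,\frac{e-e^h}{e-1}=\rho h.\qquad\blacksquare$$

### 10.2 Three Lemmas

Call a ladder *proper* if
$$\tau_k-\tau_m\le1-\frac km\qquad\text{for all }1\le k<m\le K. \tag{3}$$
This says that, for an agent facing $k$ long agents, completing the purchase at an earlier rung is never cheaper than waiting for rung $k$.

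**Lemma 8.** *Suppose that the agents other than $i$ use a proper ladder, that their predictions are exact, and that $k$ of them are long. Then $M_i=\tau_{\min(k,K)}$. If all $n$ agents use the ladder, the following hold.*

*(a). Let $\mu\ge1$. Assume that $\tau_k+1/k\le\mu\tau_{k-1}$ for $1\le k\le K$, and that either $n\le K$ or $\tau_K+1/K\le\mu\tau_K$. Then every agent is $\mu$-consistent.*

*(b). Assume in addition that $\max(2,\mu)\le\lambda<\infty$ and that $\tau_k+1/k\le\lambda\tau_k$ for $1\le k\le K$. Then every agent is $\lambda$-self-robust.*

*Proof.* Among the others, the long agents are active throughout $[0,1]$, and the short agents leave before pledging. So the total price for $i$ is $\tau_m$ at a rung $m\le k$. At a rung $m>k$ it is $\tau_m+1-k/m$, which is at least $\tau_k$ by (3), and trivially so if $k=0$. At any other time $t$ it is $t+1$. This gives $M_i=\tau_{\min(k,K)}$.

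Suppose that $i$ is long, and let $q=\min(k+1,K)$. Nothing is bought before $\tau_q$, and $\tau_q\le M_i$. If $T_i\le\tau_q$, the agent pays $T_i=\mathrm{OPT}_i$. Otherwise it pays $\tau_q+1/q$. This is at most $\mu M_i$ under (a), and also at most $\lambda T_i$ under (b). An exact prediction means $T_i>1$, so that $\mathrm{OPT}_i=M_i$. Both claims now follow from (1).

Suppose that $i$ is short. If $k\ge1$, it pays $\min(T_i,M_i)=\mathrm{OPT}_i$. If $k=0$, its ratio is $1$ when $T_i\le1$ and $2$ otherwise. ∎

**Lemma 9.** *Let $x\ge1$, $1\le k<m$, $\Phi_m(x)\le1$ and $\tau_m\ge0$. If $\tau_j+1/j=x\tau_{j-1}$ for all $k<j\le m$, then $\tau_k-\tau_m\le1-k/m$.*

*Proof.* Unrolling the recurrence gives $\tau_k=x^{k-m}\tau_m+\sum_{d=1}^{m-k}x^{-d}/(k+d)$. For $d\le m-k$ we have $d/(k+d)\le(m-k)/m$. Hence
$$\tau_k-\tau_m\le\sum_{d=1}^{m-k}\frac1{d\,x^d}\cdot\frac d{k+d}\le\frac{m-k}m\,\Phi_m(x)\le1-\frac km.\qquad\blacksquare$$

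**Lemma 10.** *In a deterministic profile, let $S$ be a set of $k\ge1$ agents that are $\mu$-consistent, with $\mu<\infty$. Then the license is bought on input $I_S$. The purchase time $t$ and the largest pledge $w$ paid at that time satisfy $w\ge1/k$ and*
$$\Phi_{k-1}(\mu)+\frac{t+w}{\mu^k}\le1.$$

*Proof.* Agents in $S$ have cost at most $\mu$, so the license is bought, and clearly $w\ge1/k$. For $k=1$ the displayed inequality is $t+w\le\mu$, which holds.

For $k>1$, let $i$ be an agent that pays $w$, and let $t'$ be the purchase time on $I_{S\setminus i}$. By never pledging, $i$ would have cost $t'$, so $t+w\le\mu t'$. The induction hypothesis gives $\Phi_{k-2}(\mu)+(t'+\frac1{k-1})/\mu^{k-1}\le1$. This is $\Phi_{k-1}(\mu)+t'/\mu^{k-1}\le1$, and the claim follows. ∎

### 10.3 Proofs of Theorem 3 and Corollary 4

**(a).** Let $C$ be a set of $m$ agents, with consistencies $\mu_i$ that we may assume finite. For nonempty $S\subseteq C$, let $t(S)$ be the expected purchase time on $I_S$. It is finite, because an agent $i\in S$ has expected cost at most $\mu_i$. Put $t(\emptyset)=1$.

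On $I_S$ we have $\mathbb E[\mathrm{OPT}_i]\le t(S\setminus i)$ for every $i\in S$. If $|S|\ge2$, the agent achieves this by never pledging, which reproduces the run on $I_{S\setminus i}$. If $|S|=1$, it does so by buying at time $0$.

The members of $S$ all rent until the purchase, and then pay at least $1$ together. Summing their consistency guarantees gives
$$|S|\,t(S)+1\le\sum_{i\in S}\mu_i\,t(S\setminus i). \tag{4}$$
Let $y_S=\prod_{i\in S}\mu_i^{-1}$. Multiplying (4) by $y_S/|S|$ gives
$$y_S\,t(S)+\frac{y_S}{|S|}\le\frac1{|S|}\sum_{i\in S}y_{S\setminus i}\,t(S\setminus i).$$
Let $A_k$ and $Y_k$ be the averages of $y_St(S)$ and of $y_S$ over the $k$-subsets of $C$. Deleting a uniform element from a uniform $k$-subset leaves a uniform $(k-1)$-subset. Hence $A_k+Y_k/k\le A_{k-1}$. Since $A_0=1$ and $A_m\ge0$, we get $\sum_{k=1}^mY_k/k\le1$.

Let $\bar\mu$ be the geometric mean of the $\mu_i$. The AM–GM inequality gives $Y_k\ge\bar\mu^{-k}$. So $\Phi_m(\bar\mu)\le1$, that is, $\bar\mu\ge\rho_m$.

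**(b).** This is the case $\lambda=\infty$ of the construction in Section 10.5, which does not rely on Theorem 3. That case falls under Case 2 there, and its rungs are those in (2).

**(c).** Since $\Phi_n<\Phi_{n+1}<\Phi_\infty$, we have $\rho_n<\rho_{n+1}<\rho$. For $1<x<\rho$ we have $\Phi_n(x)>1$ for large $n$, so $\rho_n\to\rho$. Moreover,
$$\Phi_n(\rho_n)-\Phi_n(\rho)=\sum_{j>n}\frac1{j\rho^j}\sim\frac{\rho^{-n}}{n(\rho-1)}.$$
By the mean value theorem, the left side equals $(\rho-\rho_n)\sum_{j=1}^n\xi_n^{-j-1}$ for some $\xi_n\in(\rho_n,\rho)$. The last sum tends to $1/(\rho(\rho-1))$, which gives the claim. ∎

**Corollary 4.** The upper bound follows from (a), and the asymptotics from (c). To attain the bound, let $m=N(\varepsilon)$ agents use the ladder (2) for $m$ agents. For $m=1$ this is the single rung $\tau_1=0$, which is $1$-consistent. Let the remaining agents pledge only at time $1$.

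Pledges at time $1$ do not change any $M_i$. Under exact predictions they do not change the costs of the $m$ agents either, since by then each of them has the license or has left. ∎

### 10.4 Proof of Theorem 5

Divide time and money by $B$, so that day $r$ begins at time $(r-1)/B$.

*Lower bound.* Suppose that all agents are $\mu$-consistent, with $\mu\le\rho_n<2$. Modify $I_S$ so that the members of $S$ have a large finite active time $H$, the others have active time $1/B$, and all predictions are exact. Let $t(S)=\mathbb E[\min(\tau,H)]$ for $S\ne\emptyset$, and $t(\emptyset)=1$.

A member of $S$ has expected cost at most $2$, so the license is bought with probability at least $1-2/H$. An agent outside $S$ has expected cost at most $2/B$. So the members of $S$ together pay, in expectation, at least $1-2/H-2n/B$ towards the license.

If $|S|\ge2$, an agent $i\in S$ can make the first-day pledge that it would make on prediction $1/B$, and never pledge again. This reproduces the run for $S\setminus i$. Hence $\mathbb E[\mathrm{OPT}_i]\le t(S\setminus i)+2/B$, and this also holds for $|S|=1$.

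Therefore (4) holds, with all $\mu_i=\mu$ and with the term $1$ replaced by $\gamma=1-2/H-6n/B$. For large $H$ we have $\gamma>0$. The same averaging gives $\gamma\,\Phi_n(\mu)\le1$. Since $\mu\le\rho_n$, we have $\Phi_n(\mu)\ge\rho_n/\mu$. Letting $H\to\infty$, we get $\mu\ge\rho_n(1-6n/B)$.

*Upper bound.* Round the rungs (2) and the pledges $1/k$ up to multiples of $1/B$. We have $\tau_{n-1}-\tau_n=1/(n\rho_n)\ge1/(2n)$. For $1\le k<n$, comparing the sums in (2) term by term gives
$$\tau_{k-1}-\tau_k\ge\frac1{\rho_n}\Big(\frac1k-\frac1{k+1}\Big)\ge\frac1{2n^2}\ge\frac2B.$$
(Formula (2) also gives $\tau_0=1$.) So the rounded rungs are distinct and smaller than $1$. Since $(k-1)(1/k+1/B)<1$, rung $k$ still needs $k$ long agents.

Let all predictions be exact, and let $k\le n-1$ of the other agents be long. Rounding lowers the total price at each rung by at most $n/B$, so $M_i\ge\tau_k-n/B$. A long agent pays at most $\rho_n\tau_k+2/B$. A short agent pays at most $\min(T_i,\tau_k+1/B)$. As $\tau_k\ge1/(2n)$ and $n/B\le1/(4n)$, both ratios are at most $\rho_n+O(n^2/B)$. ∎

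### 10.5 Proof of Theorem 6

Write $\alpha=1/(\lambda-1)$ and
$$F_k=\Phi_k(\mu)+\frac\alpha{k\mu^k}.$$
For $\lambda\ge2$, the condition $\mu\ge\mu_n(\lambda)$ says exactly that $F_1\le1$ and $F_n\le1$.

**Necessity.** Let $S$ be a set of $k$ agents, and let $t,w$ be as in Lemma 10. Suppose that $\lambda<\infty$. Change the active time of an agent that pays $w$ to $t+\delta$, keeping all predictions. It still pays $t+w$, so letting $\delta\to0$ gives
$$t+w\le\lambda\min(t,1).$$
For $k=1$ we have $w=1$, and hence $\lambda\ge2$. For every $k$ we get $t\ge\alpha w$, which is also true when $\lambda=\infty$. So $t+w\ge(1+\alpha)/k$, and Lemma 10 gives $F_k\le1$.

The case $S=\{i\}$ uses only the guarantees of agent $i$. So in every deterministic profile,
$$\text{an agent that is }\lambda'\text{-self-robust and }\mu'\text{-consistent has }\ \mu'\ge\frac{\lambda'}{\lambda'-1}. \tag{5}$$
This is the known single-agent bound [8, 9, 10].

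**Construction.** Let $\lambda\ge2$ and $\mu=\mu_n(\lambda)$. Since $\Phi_n(1)>1$, we have $\mu>1$. Also
$$\Phi_n(2)+\frac{\alpha}{n2^n}\le1-(1-\alpha)2^{-n}.$$
If $\lambda=2$, this shows that $\mu=2$, and we use the deterministic profile of Theorem 2. Assume from now on that $\lambda>2$. Then $\alpha<1$, and the same inequality gives $\mu<2$.

The difference $F_{k+1}-F_k$ has the sign of $(1+\alpha)\frac k{k+1}-\alpha\mu$, and this expression increases with $k$. So the maximum of $F_1,\dots,F_n$ is attained at an endpoint, and $F_k\le1$ for all $k\le n$.

Define a ladder with $K=n$ by
$$\tau_n=\frac\alpha n,\qquad\tau_k=\max\Big(\frac\alpha k,\ \frac1\mu\Big(\tau_{k+1}+\frac1{k+1}\Big)\Big)\quad(1\le k<n). \tag{6}$$
We check the hypotheses of Lemma 8.

- *The rungs are strictly decreasing in $k$.* Downward induction gives $k\tau_k<1/(\mu-1)$, because $\alpha<1<1/(\mu-1)$ and $\frac1\mu(\frac1{\mu-1}+1)=\frac1{\mu-1}$. Hence $\tau_{k+1}+\frac1{k+1}>\mu\tau_{k+1}$, and so $\tau_k>\tau_{k+1}$.

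- *We have $\tau_k+1/k\le\mu\tau_{k-1}$.* For $k\ge2$ this follows from (6). For $k=1$, let $q$ be the least index with $\tau_q=\alpha/q$. Unrolling (6) up to $q$ gives $(\tau_1+1)/\mu=F_q\le1$. In particular $\tau_1\le\mu-1<1$.

- *The ladder is proper.* Given $k<m$, let $q$ be the least index in $[k,m]$ such that $q=m$ or $\tau_q=\alpha/q$. Then $\tau_k-\tau_q\le1-k/q$. This is trivial if $q=k$, and otherwise follows from Lemma 9, since $\Phi_q(\mu)\le F_q\le1$. Also $\tau_q-\tau_m\le\alpha(\frac1q-\frac1m)\le k(\frac1q-\frac1m)$. Adding the two bounds gives (3).

- *If $\lambda<\infty$, then $\tau_k+1/k\le\lambda\tau_k$.* This is equivalent to $\tau_k\ge\alpha/k$.

By Lemma 8, every agent is $\mu$-consistent and $\lambda$-self-robust. This proves (a).

**Strictness.** Let agent $i$ use any deterministic algorithm that, against this profile, has self-robustness $\lambda'\le\lambda$ and consistency $\mu'\le\mu$. We show that $\lambda'=\lambda$ and $\mu'=\mu$.

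*Case 1: $\mu=\lambda/(\lambda-1)$.* The claim is immediate from (5). This case includes $\lambda=2$.

*Case 2: $\mu>\lambda/(\lambda-1)$.* Then $F_n=1$ and $\alpha<1$. Divide the inequality $\tau_k+1/k\le\mu\tau_{k-1}$ by $\mu^k$ and sum over $k=1,\dots,n$. The result is $F_n\le1$, so all these inequalities are equalities.

Let $g$ be the schedule of agent $i$ on prediction $\infty$. For $0\le k\le n-1$, let $b_k$ be the purchase time on $I_S$, where $S$ consists of $i$ and $k$ other agents. More agents cannot delay the purchase, so $b_0\ge b_1\ge\dots\ge b_{n-1}$. Also $b_k\le\tau_k$ for $k\ge1$. By Lemma 8 we have $\mathrm{OPT}_i=\tau_k$, and so
$$b_k+g(b_k)\le\mu\tau_k=\tau_{k+1}+\frac1{k+1}. \tag{7}$$
If $b_k$ is not a rung, then nobody else pledges at that time, and $g(b_k)=1$.

*Step 1: $b_k\in\{\tau_{k+1},\tau_k\}$ for $1\le k\le n-1$.* We use downward induction. For $k=n-1$, the right side of (7) is $(1+\alpha)/n<1$. So $b_{n-1}$ is a rung, and it is at most $\tau_{n-1}$.

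Now let $1\le k<n-1$. Then $b_k\ge b_{k+1}\ge\tau_{k+2}$. If $b_k=\tau_{k+2}$, then $b_{k+1}=\tau_{k+2}$ too, and $g(\tau_{k+2})\ge2/(k+2)$. This contradicts (7) for $k+1$.

If $b_k$ is not a rung, the left side of (7) is at least $\tau_{k+2}+1$. Since $\tau_{k+1}\le\mu\tau_{k+1}=\tau_{k+2}+\frac1{k+2}$, the right side is at most $\tau_{k+2}+\frac1{k+2}+\frac1{k+1}<\tau_{k+2}+1$. This is again a contradiction. Only $\tau_{k+1}$ and $\tau_k$ remain.

*Step 2: $b_k=\tau_{k+1}$ for $1\le k\le n-1$.* Since $g(b_0)=1$, (7) gives $b_0\le\tau_1$. Assume inductively that $b_{k-1}\le\tau_k$, and suppose that $b_k=\tau_k$. Then $b_{k-1}=\tau_k$, which forces $g(\tau_k)\ge1/k$. So
$$b_k+g(b_k)\ge\tau_k+\frac1k=\mu\tau_{k-1}>\mu\tau_k,$$
contradicting (7). By Step 1, $b_k=\tau_{k+1}$.

In particular $b_{n-1}=\tau_n$, and so $g(\tau_n)\ge1/n$. On $I_{[n]}$ the agent therefore pays at least $\tau_n+1/n=\mu\tau_{n-1}=\mu\,\mathrm{OPT}_i$. Hence $\mu'=\mu$. If we change its active time to $\tau_n+\delta$, its ratio is at least $(1+\alpha)/(\alpha+n\delta)$. This tends to $\lambda$ as $\delta\to0$, so $\lambda'=\lambda$.

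Case 2 obtained $\mu'=\mu$ without using $\lambda'\le\lambda$. So in this case no deterministic deviation lowers the consistency at all, as claimed in Theorem 3(b). ∎

### 10.6 Proof of Theorem 7

**(a).** Let $\lambda=\mu/(\mu-1)$, so that $\lambda>2>\mu$. We have $\tau_1\ge0.64$, $\tau_2\ge0.54$ and $\tau_3\ge0.53$. Fix arbitrary active times and predictions for the agents other than $i$. Short agents pledge only at time $1$, which affects neither $M_i$ nor any earlier purchase.

*Suppose that $i$ is long.* Let $c$ be the cost it would have if $T_i=\infty$. There are three cases.

- At least two other long agents are active at time $\tau_3$. Then $M_i\ge\tau_3$ and $c=\tau_3+1/3\le1.63\,\tau_3$.

In the remaining two cases, at most one other long agent is active from time $\tau_3$ on. The total prices at $\tau_3$ and $\tau_2$ are then at least $\tau_3+2/3$ and $\tau_2+1/2$, and both exceed $1$. So $M_i\ge\tau_1$.

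- One other long agent is active at time $\tau_2$. Then $c=\tau_2+1/2=\mu-0.6\le\mu\tau_1$, because $(\mu-1)^2\ge0.4$.
- No other long agent is active at time $\tau_2$. Then $M_i=1$ and $c=\mu$.

Thus $\mathrm{cost}_i\le c\le\mu M_i$ in every case. If the agent's own prediction is exact, then $\mathrm{OPT}_i=M_i$, so its ratio is at most $\mu$. We also have $\mathrm{cost}_i\le\lambda T_i$, because $(\tau_k+1/k)/\tau_k$ equals $\lambda$ for $k=1$ and is below $2$ for $k=2,3$. By (1), the agent is $\lambda$-fully robust.

*Suppose that $i$ is short.* If $M_i$ is attained at a time $t<1$ with $p_i(t)=0$, then the agent pays at most $\min(T_i,M_i)$. Otherwise, since every positive price before time $1$ is at least $1/3$,
$$M_i\ge\min(1,\tau_3+1/3)\ge\min(1,\tau_1+0.2)\ge0.84.$$
With an exact prediction the agent pays at most $T_i\le1$, so its ratio is at most $1/0.84<\mu$. In general it pays at most $2\min(T_i,1)$, so it suffices to show that $\lambda M_i\ge2$. This holds because $\lambda>2$ and
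$$\lambda(\tau_1+0.2)-2=\frac{(\tau_1-0.4)^2+0.04}{\tau_1}>0.$$

Strictness follows from (5), since full robustness implies self-robustness.

**(b), upper bound.** Let $\mu=\rho+\varepsilon$, and let $s_k=\sum_{d\ge1}\rho^{-d}/(k+d)$. Then $s_0=1$ and $s_k=\rho s_{k-1}-1/k$. For $k\ge1$, termwise comparison gives $ks_k\ge s_1=\rho-1>0.58$. Put
$$x_k=s_k+\varepsilon\rho^{k-1}\qquad(k\ge1).$$
Then $x_1=\mu-1<1$, and $x_k+1/k=\rho x_{k-1}$ for $k\ge2$.

Since $x_k\to\infty$, there is a least $J\ge1$ with $x_{J+1}\ge x_J$. This inequality is equivalent to $x_J+\frac1{J+1}\le\rho x_J$. From $\varepsilon\rho^{J-1}<x_J\le x_1<1$ and $\varepsilon\le1/4$ we get
$$J\le1+\log_\rho(1/\varepsilon)\le2.1\log_2(1/\varepsilon).$$

If $n\le J$, take $K=n$ and the rungs $x_1,\dots,x_n$. This ladder is proper by Lemma 9, applied with $x=\rho$.

If $n>J$, take $K=J+1$ and the rungs $x_1,\dots,x_J,\ x_J-\delta$, for a small $\delta>0$. For $\delta\le\frac1{J(J+1)}$ this ladder is proper as well, because
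$$\tau_k-\tau_K\le1-\frac kJ+\delta\le1-\frac kK\qquad(1\le k\le J).$$
For small $\delta$ we also have $\tau_K+1/K\le\rho x_J\le\mu\tau_K\le\mu\tau_{K-1}$.

In both cases Lemma 8(a) gives consistency $\mu$. For small $\delta$ we also have $\tau_K\ge0.58/\min(n,J)$.

Now take arbitrary active times and predictions. Nobody pledges before $\tau_K$, so $M_i\ge\tau_K$. An agent with $T_i\le\tau_K$ pays $T_i=\mathrm{OPT}_i$. Any other agent has $\mathrm{OPT}_i\ge\tau_K$. Its cost is at most $2$, because its schedule pledges the full price by time $1$. So the full robustness is at most
$$\frac2{\tau_K}\le\frac{2\cdot2.1}{0.58}\,L\le8L.$$

**(b), lower bound.** Again let $\mu=\rho+\varepsilon$, so that $\mu<2$. Put $k=\min(n,\lfloor\frac12\log_2(1/\varepsilon)\rfloor)$. Then $k\ge1$, $k\ge L/4$ and $\varepsilon\le4^{-k}$. Let $S$ be a set of $k$ agents, and let $t,w$ be as in Lemma 10.

On $[\rho,\mu]$ we have $|\Phi_\infty'|\le1/(\rho(\rho-1))<2$. Also $\mu/(\mu-1)\le e$. Therefore
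$$1-\Phi_{k-1}(\mu)=\Phi_\infty(\rho)-\Phi_\infty(\mu)+\sum_{j\ge k}\frac1{j\mu^j}\le2\varepsilon+\frac e{k\mu^k}.$$
Lemma 10 now gives
$$t+w\le2\varepsilon\mu^k+\frac ek\le2^{1-k}+\frac ek<\frac4k. \tag{8}$$

We claim that $\lambda\ge1/(t+2w)$. This is clear if $w\ge1/2$, since $\lambda\ge1$. Otherwise, let $C\subseteq S$ be an inclusion-minimal set whose pledges at time $t$ total at least $1$. It contains two distinct agents $i$ and $j$. Choose $\delta>0$ so that no member of $S$ pledges during $(t,t+\delta]$. Keep all predictions, and change the active times in $S$ as follows:

- agent $i$ stays forever;
- the members of $C\setminus\{i,j\}$ have active time $t+\delta$;
- all other members of $S$ have active time $t$.

The run before time $t$ is unchanged. At time $t$ the active agents are $C\setminus\{j\}$, and by minimality they fail to buy. From time $t+\delta$ on, agent $i$ is alone, so its cost is at least $1$. On the other hand, $p_i(t)\le f_i(t)+f_j(t)\le2w$, so $\mathrm{OPT}_i\le t+2w$. This proves the claim.

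Together with (8), the claim gives $\lambda>k/8\ge L/32$. ∎
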